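\documentclass[letterpaper, 10 pt, conference]{IEEEtran}

\usepackage{amssymb,amsmath}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{proofoftheorem}{Proof of Theorem}

\title{\LARGE \bf A Last-Choice Proof of Logarithmic Regret for Dynamic Multi-armed Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks

\begin{abstract}
This paper gives a short proof of the regret theorem of Madhushani, Maithripala and Leonard for Upper Confidence Bound rules in bandit problems driven by a linear time varying system. The proof examines one decision for each suboptimal option. It needs neither a count of exploratory choices nor an event on which all confidence bounds hold, and it retains every constant of the original bound. One correction to the statement is unavoidable. The original assumes a gap between simultaneous expected rewards, whereas its proof uses a gap between their averages over the sampling times. We prove the full conclusion under the second condition, and show by example that the regret can be linear under the first alone. We also give a bound, with one additional term, that holds under the assumptions as printed.
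\end{abstract}

\section{Introduction}\label{sec:intro}
In a \textit{Multi-Armed Bandit} problem an agent chooses repeatedly among several options and observes only the reward of the option chosen. Its performance is measured by the regret, the expected reward lost by not always choosing the best option. For stationary rewards, Lai and Robbins \cite{LR} showed that the optimal growth of the regret is logarithmic. The Upper Confidence Bound (UCB) rules of \cite{Agrawal,ACF} attain this order by adding an uncertainty bonus to each estimated reward and choosing the largest sum.

Madhushani, Maithripala and Leonard \cite{MML} study a \textit{Dynamic Multi-Armed Bandit} (DMAB) problem, in which the rewards are outputs of a linear stochastic system and options can be temporarily unavailable. Their main theorem asserts logarithmic regret for UCB rules built on any estimator with suitable tail bounds.

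Proofs of such results rest on an inequality from \cite{ACF}: if a suboptimal option is chosen while the estimates are accurate, then its bonus is at least half its gap. There are two usual ways to turn this into a bound on the expected number of choices.

The first is to count. One writes the number of choices as a sum over time, fixes a sample size threshold, and treats separately the choices made below and above it. This is the method of \cite{ACF,BCB}, and it is the one followed in \cite{MML}.

The second is to work on an event on which all confidence bounds hold up to the horizon $n$. Slivkins \cite[Ch.~1]{Slivkins} does this and then inspects the last choice of each option. Krishnamurthy \cite{Kri} reduces the method, for general estimators, to a uniform concentration condition and two deterministic lemmas. These arguments need the event to have probability $1-O(1/n)$. The hypotheses of \cite{MML} do not provide that, because the chance of a wrong estimate at an early step does not decrease with $n$.

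In this paper we dispense with both the counting and the uniform event. Suppose that an option is chosen for the last time at step $\tau+1$. If the estimates at time $\tau$ are accurate, the inequality of \cite{ACF} bounds the number of its earlier samples. If they are not, that number is still at most $\tau$. An error at time $t$ therefore costs at most $t$, and its probability is $O(t^{-3}\log t)$. These expected costs are summable, and this finishes the proof. The ingredients are known. Besides those credited above, the fact that many samples can only have been collected by a late time is used in the tail bounds of \cite{AMS}, and the weight $t$ is the familiar one for bounding the mean of a last exit time. The simplification comes from combining them.

We also show that the theorem of \cite{MML} is false if its gap condition is read literally. The mechanisms behind our examples have been observed elsewhere. Zimmert and Seldin \cite{ZS} report experiments in which UCB has almost linear regret when the means move while the gaps stay fixed. Jun, Li, Ma and Zhu \cite{JLMZ} mislead UCB at logarithmic cost by lowering rewards at the steps at which they are sampled. We adapt the latter idea to the model of \cite{MML}.

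Section~\ref{sec:dmab} recalls the model. Section~\ref{sec:rules} states the results and explains the gap condition. Section~\ref{sec:example} gives the counterexamples. The theorems are proved in the appendix, without appeal to any outside result.

\section{Dynamic Multi-Armed Bandit Problem}\label{sec:dmab}
There are $k\geq2$ options. A bounded state $\theta^t\in\mathbb{R}^m$ and rewards $X_i^t\in[0,\chi_x]$, with $\chi_x>0$, evolve by
\begin{align*}
\theta^t&=A^t\theta^{t-1}+B^tn_\theta^t,\\
X_i^t&=\gamma_i^t\left(H_i^t\theta^t+g_i^tn_{xi}^t\right).
\end{align*}
The coefficients are deterministic, and the noises $n_\theta^t,n_{xi}^t$ are bounded with mean zero and constant covariance. Option $i$ is available at step $t$ if $\gamma_i^t=1$ and unavailable if $\gamma_i^t=0$. Write
\begin{align*}
m_i^t\triangleq H_i^tE(\theta^t),\qquad \mu_i^t\triangleq E(X_i^t)=\gamma_i^tm_i^t.
\end{align*}
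The two assumptions of \cite{MML} are as follows. All constants in them are positive.

\begin{assumption}\label{as:1}
For all $t\geq s\geq1$ we have $a<\|A^t\cdots A^s\|<\bar a$.
\end{assumption}

\begin{assumption}\label{as:2}
The covariance of $\theta^t$ is bounded, $\gamma_i^t\in\{0,1\}$, $0<g_i^t\leq\bar g_i$ and $h_i<\|H_i^t\|\leq\bar h_i$. Either $\|B^t\|\leq b/t$ for all $t$, or only finitely many $B^t$ are nonzero. There is an option $i^*$ such that, for all $i\neq i^*$ and $t\geq1$,
\begin{align}
\Delta_i\leq m_{i^*}^t-m_i^t&\leq\bar\Delta,\label{eq:pointgap}\\
\sum_{s=2}^t\mathbb{I}_{\{\gamma_{i^*}^s=0\}}&\leq\gamma\log t.\label{eq:avail}
\end{align}
\end{assumption}

Let $\varphi_t$ be the option chosen at step $t$. As in \cite{MML}, the first step initializes every option with one sample. The sampling times of option $i$ and their number are thus
\begin{align*}
\mathcal{S}_i^t\triangleq\{1\}\cup\{2\leq s\leq t:\varphi_s=i\},\qquad T_i(t)\triangleq|\mathcal{S}_i^t|.
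\end{align*}
In particular $1\leq T_i(t)\leq t$. The expected cumulative regret is
\begin{align*}
R_n\triangleq\sum_{t=1}^nE\Big(\max_j\mu_j^t-\mu_{\varphi_t}^t\Big).
\end{align*}
A step costs at most $\chi_x$. By (\ref{eq:pointgap}) and the nonnegativity of the rewards, it costs nothing if $i^*$ is both chosen and available. Since the first step is counted in every $T_i(n)$, condition (\ref{eq:avail}) gives
\begin{align}
R_n\leq\chi_x\Big(\gamma\log n+\sum_{i\neq i^*}E(T_i(n))\Big).\label{eq:regret}
\end{align}

\section{Asymptotic Allocation Rules and Their Regret}\label{sec:rules}
The agent keeps an estimate $\widehat X_i^t$ of the time average
\begin{align}
\widehat\mu_i^t\triangleq\frac{1}{T_i(t)}\sum_{s\in\mathcal{S}_i^t}\mu_i^s.\label{eq:average}
\end{align}

\begin{definition}\label{def:eff}
The estimator is \emph{efficient}, with constants $\kappa,\nu>0$, if for every $i$, every $t\geq2$, every $\vartheta>0$ and each choice of sign,
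\begin{align}
\mathcal{P}\left(\pm\big(\widehat X_i^t-\widehat\mu_i^t\big)\geq\sqrt{\frac{\vartheta}{T_i(t)}}\right)\leq\frac{\nu\log t}{\exp(2\kappa\vartheta)}.\label{eq:tail}
\end{align}
\end{definition}

\begin{definition}\label{def:ucb}
Let $\sigma>0$, and let $\Psi$ be nondecreasing with $\Psi(1)=0<\Psi(2)$. Put
\begin{align*}
C_i^t\triangleq\sigma\sqrt{\frac{\Psi(t)}{T_i(t)}},\qquad Q_i^t\triangleq\widehat X_i^t+C_i^t.
\end{align*}
An allocation rule is \emph{UCB based} if $\varphi_{t+1}$ maximizes $Q_i^t$ over $i$ for every $t\geq1$. Ties may be broken in any way.
\end{definition}

\begin{remark}
Like the proof in \cite{MML}, ours uses (\ref{eq:tail}) only at $\vartheta=\sigma^2\Psi(t)$. The further requirement $E(\widehat X_i^t)=E(\widehat\mu_i^t)$ made there is not needed. Of the rule we use only that $Q_{i^*}^t\leq Q_{\varphi_{t+1}}^t$ whenever $\gamma_{i^*}^{t+1}=1$. The theorems below therefore also cover a rule that maximizes over the available options only.
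\end{remark}

The next condition is used in the appendix of \cite{MML}, although it is missing from the statement of the theorem. We discuss it in Section~\ref{sec:gap}.

\begin{assumption}\label{as:3}
Almost surely, for all $i\neq i^*$ and $t\geq2$,
\begin{align}
\widehat\mu_{i^*}^t-\widehat\mu_i^t\geq\Delta_i.\label{eq:gap}
\end{align}
\end{assumption}

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:1}--\ref{as:3} hold for a UCB based rule with an efficient estimator, and that
\begin{align}
\alpha\log t\leq\Psi(t)\leq\beta\log t,\qquad\frac{3}{2\kappa\sigma^2}<\alpha\leq\beta.\label{eq:growth}
\end{align}
Then for all $i\neq i^*$ and $n\geq1$,
\begin{align}
E(T_i(n))\leq\gamma\log n+\frac{4\sigma^2}{\Delta_i^2}\Psi(n)+l,\label{eq:main}
\end{align}
where $l\triangleq\big\lceil2+2\nu\sum_{t\geq2}t^{-2}\log t\big\rceil$. Consequently $R_n\leq c_0\log n+c_1$, with
\begin{align*}
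c_0=\chi_x\Big(k\gamma+\sum_{i\neq i^*}\frac{4\sigma^2\beta}{\Delta_i^2}\Big),\qquad c_1=\chi_x(k-1)l.
\end{align*}
\end{theorem}

\begin{remark}
The bound in \cite[Theorem~1]{MML} is (\ref{eq:main}) with an unspecified $l\geq1$ and the additional nonnegative term $\nu\sum_{t=l}^{n-1}t^{-2\kappa\sigma^2\alpha}\log t$. Theorem~\ref{thm:main} thus gives both of the conclusions stated there, with an $l$ that depends only on $\nu$.
\end{remark}

\subsection{The Gap Between Time Averages}\label{sec:gap}
In \cite{MML} the symbol $\Delta_i^t$ has two meanings. In the assumptions it is $m_{i^*}^t-m_i^t$, and in the proof it is $\widehat\mu_{i^*}^t-\widehat\mu_i^t$. The lower bound $\Delta_i$ is assumed for the first quantity and applied to the second. This does not follow, because the two averages are taken over different sets of times.

Assumption~\ref{as:3} does hold if $m_{i^*}^s-\mu_i^t\geq\Delta_i$ for all $s,t$ and $i\neq i^*$, and $i^*$ is never sampled while unavailable. Indeed, every term averaged in $\widehat\mu_{i^*}^t$ then exceeds every term averaged in $\widehat\mu_i^t$ by at least $\Delta_i$. This includes the stationary problem, and means that vary arbitrarily within separated ranges.

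In general, let $N_i(n)$ be the number of times $2\leq t<n$ at which (\ref{eq:gap}) fails for $i$ and $\varphi_{t+1}=i$. A small variation of the proof gives a bound that needs neither Assumption~\ref{as:3} nor (\ref{eq:growth}). It is not used in proving Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:general}
Under Assumptions \ref{as:1} and \ref{as:2}, a UCB based rule with an efficient estimator satisfies, for all $i\neq i^*$ and $n\geq1$,
\begin{align*}
E(T_i(n))\leq{}&\gamma\log n+\frac{4\sigma^2}{\Delta_i^2}\Psi(n)+E(N_i(n))\\
&+2+\sum_{t=2}^{n-1}\frac{2\nu\log t}{\exp(2\kappa\sigma^2\Psi(t))}.
\end{align*}
In particular, under (\ref{eq:growth}), $E(T_i(n))=O(\log n)$ if and only if $E(N_i(n))=O(\log n)$.
\end{theorem}

\section{Example: Linear Regret Without a Gap Between Time Averages}\label{sec:example}
We now show that Assumption~\ref{as:3} cannot be deleted from Theorem~\ref{thm:main}. Time variation and unavailability are each enough to make the conclusion fail.

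\begin{proposition}\label{prop:counter}
Fix $\sigma,\kappa,\nu>0$ and a nondecreasing $\Psi$ satisfying (\ref{eq:growth}). Consider the UCB based rule that uses sample means and breaks ties in favor of option 1. There are problems with two options, satisfying Assumptions \ref{as:1} and \ref{as:2}, for which the sample mean is efficient with constants $\kappa,\nu$ and
\begin{align*}
R_n\geq n-4-4\sigma^2\beta\log n\qquad(n\geq1).
\end{align*}
One can arrange either that (a) both options are always available, or that (b) $m_1^t$ and $m_2^t$ are constant.
\end{proposition}

\begin{IEEEproof}
Take a scalar state $\theta^t\equiv1$, with $A^t\equiv1$, $B^t\equiv0$, $g_i^t\equiv1$ and zero noise. The sample mean equals $\widehat\mu_i^t$, so the events in (\ref{eq:tail}) are empty and the estimator is efficient.

For $t\geq2$ the choice $\varphi_t$ is determined by the coefficients at steps $1,\dots,t-1$. Each of the following recursions therefore defines deterministic sequences, which can be fixed before play begins.

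\emph{(a)} Let $\gamma_i^t\equiv1$. Put $(H_1^t,H_2^t)=(2,1)$ if $t\geq2$ and $\varphi_t=1$, and $(H_1^t,H_2^t)=(4,3)$ otherwise. Then $\widehat X_1^t=2+2/T_1(t)$ and $\widehat X_2^t=3$.

\emph{(b)} Let $(H_1^t,H_2^t)\equiv(2,1)$ and $\gamma_2^t\equiv1$. Put $\gamma_1^t=0$ if $t\geq2$ and $\varphi_t=1$, and $\gamma_1^t=1$ otherwise. Then $\widehat X_1^t=2/T_1(t)$ and $\widehat X_2^t=1$.

In both cases (\ref{eq:pointgap}) holds with $i^*=1$ and $\Delta_2=\bar\Delta=1$, while
\begin{align*}
\widehat X_2^t-\widehat X_1^t=1-2/T_1(t).
\end{align*}
If $\varphi_{t+1}=1$ and $T_1(t)\geq4$, then $Q_1^t\geq Q_2^t$ forces $C_1^t\geq1/2$, that is, $T_1(t)\leq4\sigma^2\Psi(t)$. Applying this to the last choice of option 1 among steps $2,\dots,n$, if there is one, gives
\begin{align*}
T_1(n)\leq4+4\sigma^2\beta\log n.
\end{align*}
Option 2 is chosen at $n-T_1(n)$ of these steps, and each such choice costs 1. This proves the lower bound on $R_n$.

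The boundedness conditions are clear, as is (\ref{eq:avail}) in case (a). In case (b), option 1 is unavailable $T_1(n)-1$ times up to step $n$. Since $3<5\log2$, condition (\ref{eq:avail}) holds with $\gamma=5+4\sigma^2\beta$.
\end{IEEEproof}

The absence of noise is not essential. Let the $n_{xi}^t$ be independent and uniform on $[-1/4,1/4]$, and let the estimator round each reward to the nearest integer before averaging. The estimates, the choices and the regret are then unchanged.

\section{Conclusion}
The logarithmic regret bound of \cite{MML} follows from one comparison of indices, made at the last choice of a suboptimal option, together with the trivial bound $T_i(t)\leq t$. The comparison requires a gap between the averages that the agent actually samples. A gap between simultaneous means does not suffice, even when the estimates are exact.

\appendix

\begin{proofoftheorem}
Fix $i\neq i^*$ and $n\geq1$. Let $\mathcal{E}_1$ be the sure event, and for $t\geq2$ let
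\begin{align*}
\mathcal{E}_t\triangleq\{\widehat X_{i^*}^t\leq\widehat\mu_{i^*}^t-C_{i^*}^t\}\cup\{\widehat X_i^t\geq\widehat\mu_i^t+C_i^t\}.
\end{align*}
By (\ref{eq:tail}) with $\vartheta=\sigma^2\Psi(t)$, and then by (\ref{eq:growth}), for $t\geq2$,
\begin{align}
\mathcal{P}(\mathcal{E}_t)\leq\frac{2\nu\log t}{\exp(2\kappa\sigma^2\Psi(t))}\leq\frac{2\nu\log t}{t^3}.\label{eq:error}
\end{align}

Let $\tau$ be the largest $t\in\{1,\dots,n-1\}$ with $\varphi_{t+1}=i$ and $\gamma_{i^*}^{t+1}=1$, and let $\tau=1$ if there is none. At steps $\tau+2,\dots,n$ option $i$ is chosen only when $i^*$ is unavailable, so (\ref{eq:avail}) gives
\begin{align}
T_i(n)\leq T_i(\tau)+1+\gamma\log n.\label{eq:last}
\end{align}
If $\mathcal{E}_\tau$ occurs, we use $T_i(\tau)\leq\tau$. If it does not, then $\tau\geq2$, and (\ref{eq:gap}) and the choice of $i$ at step $\tau+1$ give
\begin{align}
\widehat\mu_i^\tau+\Delta_i\leq\widehat\mu_{i^*}^\tau<Q_{i^*}^\tau\leq Q_i^\tau<\widehat\mu_i^\tau+2C_i^\tau.\label{eq:chain}
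\end{align}
Thus $\Delta_i<2C_i^\tau$, that is, $T_i(\tau)<4\sigma^2\Psi(\tau)/\Delta_i^2$. In either case,
\begin{align*}
T_i(\tau)\leq\frac{4\sigma^2}{\Delta_i^2}\Psi(n)+\sum_{t\geq1}t\,\mathbb{I}_{\mathcal{E}_t}.
\end{align*}
By (\ref{eq:error}) the sum has expectation at most $1+2\nu\sum_{t\geq2}t^{-2}\log t\leq l-1$. Taking expectations in (\ref{eq:last}) proves (\ref{eq:main}). Substituting (\ref{eq:main}) and $\Psi(n)\leq\beta\log n$ into (\ref{eq:regret}) proves the regret bound. \hfill$\blacksquare$
\end{proofoftheorem}

\medskip

\begin{proofoftheorem}
Keep the events $\mathcal{E}_t$. In the definition of $\tau$, require in addition that (\ref{eq:gap}) holds for $i$ at time $t$ and that $\mathcal{E}_t$ does not occur. Then either $\tau=1$ or (\ref{eq:chain}) holds, so $T_i(\tau)\leq1+4\sigma^2\Psi(n)/\Delta_i^2$. Every choice of $i$ at steps $\tau+2,\dots,n$ violates one of the requirements defining $\tau$. Hence
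\begin{align*}
T_i(n)\leq T_i(\tau)+1+\gamma\log n+N_i(n)+\sum_{t=2}^{n-1}\mathbb{I}_{\mathcal{E}_t}.
\end{align*}
Take expectations and use the first inequality in (\ref{eq:error}), which does not depend on (\ref{eq:growth}). This proves the bound. Under (\ref{eq:growth}) the series converges and $\Psi(n)=O(\log n)$, which gives one direction of the equivalence. The other follows from $N_i(n)\leq T_i(n)$. \hfill$\blacksquare$
\end{proofoftheorem}

\end{document}
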